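\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Exp}[1]{\mathrm{e}^{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tn}[1]{\|#1\|_{[0,\tau]}}

\begin{document}
\title{Effective Resistance in Directed Graphs: Sparse Approximation of Balanced Graphs and the Cost of Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An undirected graph can be reduced to a nearly linear number of reweighted edges with almost no change to any effective resistance. We ask whether this remains true for the effective resistance that Young, Scardovi and Leonard defined on directed graphs through a Lyapunov equation, which the existing spectral notions of directed sparsification do not preserve. We prove that every connected, balanced digraph with $N$ nodes and weight ratio $U$ has a reweighted subgraph with $O(\varepsilon^{-2}N\ln^{12}(NU))$ edges that preserves every effective resistance, and the whole steady-state covariance of disagreement in noisy consensus, to relative error $O(\varepsilon)$. Driven by the same noise, the two networks agree in every linear output to relative root-mean-square error $\varepsilon$. The result extends to all strongly connected digraphs when $N$ is replaced by an explicit measure of imbalance. For subgraphs that keep the out-degrees and the consensus value and meet the output guarantee, the bound is optimal in the worst case up to the logarithmic factor. Digraphs that are merely connected can require order $N^2$ edges. The main tool is an entropy version of Foster's theorem.
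\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{E}{ffective} resistance measures how well two nodes of a graph are joined when all routes between them are counted \cite{Klein93}. One of its most useful applications is sparsification. Spielman and Srivastava \cite{SS11} showed that an undirected graph can be approximated by sampling each edge in proportion to its weight times its effective resistance. By Foster's theorem \cite{Foster49} these products sum to $N-1$ in a connected graph on $N$ nodes, and as a result $O(\varepsilon^{-2}N\ln N)$ samples preserve the Laplacian to relative error $\varepsilon$. The logarithm was removed by a different construction in \cite{BSS12}. Siami and Motee \cite{Siami18} developed the consequence for control: an undirected consensus network can give up all but a nearly linear number of links and keep its performance under noise.

Young, Scardovi and Leonard \cite{YoungI,YoungII} extended effective resistance to directed graphs by way of a Lyapunov equation. Their resistance is twice the steady-state variance of the difference between two nodes in noisy consensus, and so it determines the robustness of directed networks \cite{Young10}. Fitch \cite{Fitch19} showed that the same resistances are produced by an undirected graph, although that graph may be dense and have negative weights. To our knowledge, it has not been determined whether a directed network can be thinned while keeping these resistances.

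There is by now a mature theory of sparsification for balanced (or Eulerian) digraphs. It includes spectral approximation \cite{Cohen17,Chu18} and the stronger singular value approximation \cite{APPSV23,STZ24}, and sparsifiers of optimal size have recently been announced for both \cite{PSZZ26,Anand26}. These notions control the pseudoinverse of the Laplacian, on which a different directed resistance is based \cite{Sugiyama23,Kajiura26}. They do not control the solution of the Lyapunov equation. We will see that a singular value approximation with error $\delta$ can multiply a resistance of \cite{YoungI} by a factor of order $\delta^2\sqrt N$.

Here we show that sparsification is nevertheless possible. For a strongly connected graph, let $\nu$ be the squared length of the left null vector of the Laplacian, scaled to have smallest entry $1$. For balanced graphs, $\nu=N$. Let $U$ be the ratio of the largest edge weight to the smallest. Our main result is that $O(\varepsilon^{-2}\nu\ln^{12}(\nu U))$ of the edges, suitably reweighted, reproduce the response of every linear output to noise with relative error $\varepsilon$, while keeping the out-degrees and the consensus value exactly. All effective resistances are then preserved. For this guarantee, the factor $\varepsilon^{-2}\nu$ cannot be improved in the worst case. We also show that without strong connectivity, order $N^2$ edges can be needed just to keep the resistances within a constant factor.

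The proof replaces effective resistance, as the measure of an edge's importance, by a companion built from the Hellinger distance. This companion obeys a version of Foster's theorem, and it controls how errors are amplified by long directed paths. Using entropy to bound the average distance between random walks from neighboring nodes, and then applying the Cauchy--Schwarz inequality to bound differences of functions, is an idea we take from the study of harmonic functions \cite{EK10,BDKY15}. We use it to decide how the edges should be grouped and how accurately each group must be approximated. Within a group we apply known techniques \cite{Chu18,APPSV23,STZ24}.

Section~\ref{sec:back} fixes notation. Section~\ref{sec:hell} exhibits the sensitivity of effective resistance and introduces its Hellinger companion. Section~\ref{sec:sparse} proves the sparsification theorem and the two lower bounds, and Section~\ref{sec:conc} describes what remains open.

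\section{Background and notation}\label{sec:back}
We mostly follow the conventions of \cite{YoungI}. A \emph{graph} $\G=(\mathcal V,\mathcal E,A)$ has $N\ge2$ nodes, no self-loops, and an adjacency matrix $A=[a_{i,j}]$ whose entries are positive on $\mathcal E$ and zero elsewhere. The edge $(i,j)$ has \emph{tail} $i$ and \emph{head} $j$. The row sums of $A$ are the \emph{out-degrees}, and the \emph{Laplacian} is $L=\mathrm{diag}(A\vc 1)-A$, where $\vc1$ is the vector of ones.

The graph is \emph{connected} if some node is reachable from every node, and \emph{strongly connected} if every node is. It is \emph{balanced} if $A\vc1=A^T\vc1$. A connected, balanced graph is strongly connected. A \emph{reweighted subgraph} $\tilde\G$ has the same nodes as $\G$ and a subset of its edges, with arbitrary positive weights. Its associated quantities carry a tilde.

We write $\vc e^{(i)}$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. Square roots of vectors are taken entrywise, and $\tn{\vc u}^2=\int_0^\tau\|\vc u(t)\|^2dt$. All constants implied by $O(\cdot)$ are absolute.

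Let the rows of $Q$ be an orthonormal basis of $\vc1^\perp$ and put $\overline L=QLQ^T$. For a connected graph, the \emph{effective resistance} of \cite{YoungI} is
\[
r_{i,j}=(\vc e^{(i)}-\vc e^{(j)})^TX(\vc e^{(i)}-\vc e^{(j)}),
\]
where $X=2Q^T\Sigma Q$ and $\overline L\Sigma+\Sigma\overline L^T=I$. We have $\Sigma=\int_0^\infty\Exp{-\overline Lt}\Exp{-\overline L^Tt}dt$, and $QL=\overline LQ$ because $L\vc1=\vc0$. Hence $X\vc1=\vc0$ and
\begin{equation}\label{eqn:X}
\vc v^TX\vc v=2\int_0^\infty\|\Exp{-L^Tt}\vc v\|^2dt\quad\text{for }\vc v\perp\vc1.
\end{equation}
The matrix $\Exp{-Lt}=[p_{i,k}(t)]$ is nonnegative with unit row sums. In a strongly connected graph it is positive for $t>0$.

\emph{Noisy consensus} on $\G$ is the system
\begin{equation}\label{eqn:sde}
d\vc x=-L\vc x\,dt+d\boldsymbol\xi,\qquad\vc x(0)=\vc0,
\end{equation}
where $\boldsymbol\xi$ is a standard Brownian motion in $\mathbb R^N$. Let $\tilde{\vc x}$ solve \eqref{eqn:sde} on $\tilde\G$ with the same $\boldsymbol\xi$. For $\vc v\in\mathbb R^N$, put $\vc u(t)=\Exp{-L^Tt}\vc v$ and $\tilde{\vc u}(t)=\Exp{-\tilde L^Tt}\vc v$. The It\^o isometry gives
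\begin{equation}\label{eqn:ito}
\begin{aligned}
\mathbb E\big[(\vc v^T\vc x(\tau))^2\big]&=\tn{\vc u}^2,\\
\mathbb E\big[(\vc v^T\tilde{\vc x}(\tau)-\vc v^T\vc x(\tau))^2\big]&=\tn{\tilde{\vc u}-\vc u}^2.
\end{aligned}
\end{equation}

Suppose that $\G$ is strongly connected. Let $\bmu$ be the positive vector with $\bmu^TL=\vc0^T$ and $\min_i\mu_i=1$. Without noise, the nodes converge to the $\bmu$-weighted average of their initial values. Define
\[
\nu=\sum_i\mu_i^2,\qquad U=\frac{\max_{\mathcal E}a_{i,j}}{\min_{\mathcal E}a_{i,j}},\qquad\Lambda=\ln(2\nu U).
\]
Then $N\le\sum_i\mu_i\le\nu$, and $\nu=N$ exactly when $\G$ is balanced.

The \emph{flow matrix} $W$ has entries $w_{i,j}=\mu_ia_{i,j}$. Each of its row sums equals the corresponding column sum, so
\begin{equation}\label{eqn:bal}
\sum_{i,j}w_{i,j}(f_i-f_j)=0\quad\text{for all }\vc f\in\mathbb R^N.
\end{equation}
For $\F\subseteq\mathcal E$, let $W_\F$ agree with $W$ on $\F$ and vanish elsewhere, and define
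\begin{align*}
\D_\F(\vc f)&=\sum_{(i,j)\in\F}w_{i,j}(f_i-f_j)^2,\qquad\D=\D_{\mathcal E},\\
\mathcal A_\F(\vc y)&=\min_{\vc y'}\sum_{(i,j)\in\F}w_{i,j}(y_i-y'_j)^2,\\
\mathcal B_\F(\vc z)&=\min_{\vc z'}\sum_{(i,j)\in\F}w_{i,j}(z'_i-z_j)^2.
\end{align*}
Both $\mathcal A_\F$ and $\mathcal B_\F$ are at most $\D_\F$. A \emph{$\delta$-approximation} of $W_\F$ is a nonnegative matrix $\tilde W_\F$ that vanishes outside $\F$, has the same row and column sums as $W_\F$, and satisfies
\begin{equation}\label{eqn:sv}
|\vc y^T(\tilde W_\F-W_\F)\vc z|\le\delta\sqrt{\mathcal A_\F(\vc y)\,\mathcal B_\F(\vc z)}
\end{equation}
for all $\vc y$ and $\vc z$. Up to a constant factor in $\delta$, this is the singular value approximation of \cite{APPSV23}.

\section{A Hellinger companion to effective resistance}\label{sec:hell}
We begin with a family of graphs that shows why a uniform tolerance in \eqref{eqn:sv} is not enough. We then define a quantity that identifies the edges needing a smaller tolerance, and we bound its weighted sum.

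\subsection{Effective resistance is sensitive to the edge weights}
Let $B=[B_{i,q}]$ be a nonnegative $n\times c$ matrix with unit row sums. The graph $\G(B,\ell,b)$ consists of $n$ \emph{sources}, $c$ disjoint directed paths with $\ell$ nodes each, and one \emph{hub}. Source $i$ has an edge of weight $B_{i,q}$ to the first node of path $q$, whenever this weight is positive. Each path node has an edge of weight $b$ to its successor, the successor of a last node being the hub. The hub has an edge of weight $1$ to each source.

\begin{lemma}\label{lem:paths}
Suppose that $\ell\ge b^2$. There is a number $\Gamma\ge\sqrt\ell/(9b)$, depending only on $\ell$ and $b$, with the following property. Let $\G=\G(\frac1c\vc1\vc1^T,\ell,b)$ and $\tilde\G=\G(B,\ell,b)$, and let $\vc v\perp\vc1$ be supported on the sources. Regarding $\vc v$ also as a vector in $\mathbb R^n$, we have $\vc v^TX\vc v=\|\vc v\|^2$ and
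\[
\vc v^T(\tilde X-X)\vc v=2\int_0^\infty\|\tilde{\vc u}-\vc u\|^2dt=\Gamma\|B^T\vc v\|^2.
\]
\end{lemma}

\begin{IEEEproof}
Define $\phi_1,\dots,\phi_\ell$ by $\phi_j(0)=0$, $\dot\phi_1=\Exp{-t}-b\phi_1$ and $\dot\phi_j=b\phi_{j-1}-b\phi_j$ for $j\ge2$. Then $\tilde{\vc u}(t)$ equals $\Exp{-t}\vc v$ on the sources, $(B^T\vc v)_q\phi_j(t)$ at the $j$th node of path $q$, and $0$ at the hub. This follows by substitution, since the input to the hub is $b\phi_\ell\,\vc v^TB\vc1=0$. The same formula shows that $\vc u(t)$ vanishes off the sources. By \eqref{eqn:X}, the identities hold with $\Gamma=2\sum_j\int_0^\infty\phi_j^2\,dt$. Plancherel's theorem gives
\[
\Gamma=\frac1{\pi b^2}\sum_{j=1}^\ell\int_{-\infty}^\infty\frac{d\theta}{(1+\theta^2)(1+\theta^2/b^2)^j}.
\]
For $|\theta|\le b/\sqrt\ell\le1$, each integrand is at least $1/(2\mathrm e)$. Hence $\Gamma\ge\sqrt\ell/(\pi\mathrm e b)\ge\sqrt\ell/(9b)$.
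\end{IEEEproof}

\begin{remark}
Take $n=c=2$, $b=1$, $0<\delta<1$ and
\[
B=\frac12\begin{bmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{bmatrix}.
\]
Both graphs are balanced and have $N=2\ell+3$ nodes. Label the sources $1,2$ and the first nodes of the paths $3,4$. Then $\vc y^T(\tilde W-W)\vc z=\frac\delta2(y_1-y_2)(z_3-z_4)$, while $\mathcal A_{\mathcal E}(\vc y)\ge\frac12(y_1-y_2)^2$ and $\mathcal B_{\mathcal E}(\vc z)\ge\frac12(z_3-z_4)^2$. Thus $\tilde W$ is a $\delta$-approximation of $W$. However, Lemma~\ref{lem:paths} gives $\tilde r_{1,2}/r_{1,2}\ge1+\delta^2\sqrt\ell/9$.
\end{remark}

\subsection{The Hellinger resistance obeys a Foster-type bound}
In the rest of this section $\G$ is strongly connected. Equation \eqref{eqn:X} says that $r_{i,j}=2\int_0^\infty\sum_k(p_{i,k}-p_{j,k})^2dt$. We replace the Euclidean distance between these two probability vectors by a weighted Hellinger distance.

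\begin{definition}
The \emph{Hellinger resistance} between nodes $i$ and $j$ is
\[
h_{i,j}=\int_0^\infty\sum_k\mu_k\Big(\sqrt{p_{i,k}(t)}-\sqrt{p_{j,k}(t)}\Big)^2dt.
\]
\end{definition}

By Minkowski's inequality, $\sqrt{h_{i,j}}$ satisfies the triangle inequality. To bound the sum over edges we use a standard estimate on the production of entropy.

\begin{lemma}\label{lem:entropy}
For every nonnegative $\vc f\in\mathbb R^N$,
\[
\int_0^\infty\D\big(\sqrt{\Exp{-Lt}\vc f}\big)\,dt\le(\bmu^T\vc f)\ln\nu.
\]
\end{lemma}

\begin{IEEEproof}
By homogeneity we may assume that $\bmu^T\vc f=1$. Put $\vc f(t)=\Exp{-Lt}\vc f$ and $\Phi(t)=\sum_i\mu_if_i(t)\ln f_i(t)$. Since $\bmu^T\vc f(t)=1$ and $\mu_i\ge1$, we have $f_i(t)\le1$ and so $\Phi\le0$. Jensen's inequality gives $\Phi\ge-\ln\sum_i\mu_i\ge-\ln\nu$. For $t>0$,
\begin{align*}
-\dot\Phi&=\sum_{i,j}w_{i,j}(f_i-f_j)(1+\ln f_i)\\
&=\sum_{i,j}w_{i,j}\Big(f_j\ln\frac{f_j}{f_i}+f_i-f_j\Big),
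\end{align*}
where the second line applies \eqref{eqn:bal} to the vector with entries $f_i\ln f_i$. From $\ln s\le s-1$ with $s=\sqrt{f_i/f_j}$ we get $f_j\ln(f_j/f_i)\ge2f_j-2\sqrt{f_if_j}$. Therefore $-\dot\Phi\ge\D(\sqrt{\vc f(t)})$, and integration completes the proof.
\end{IEEEproof}

\begin{theorem}\label{theo:foster}
In a strongly connected graph,
\[
\sum_{(i,j)\in\mathcal E}w_{i,j}h_{i,j}\le\nu\ln\nu.
\]
If the graph is also balanced, then $\sum_{\mathcal E}a_{i,j}h_{i,j}\le N\ln N$.
\end{theorem}

\begin{IEEEproof}
The sum equals $\sum_k\mu_k\int_0^\infty\D(\sqrt{\Exp{-Lt}\vc e^{(k)}})\,dt$. By Lemma~\ref{lem:entropy}, this is at most $\sum_k\mu_k^2\ln\nu$.
\end{IEEEproof}

\subsection{The Hellinger resistance limits the response to any input}
An input of unit energy can create a squared difference of at most $r_{i,j}/2$ between nodes $i$ and $j$. The next lemma gives a bound in which all pairs of nodes share one budget, so that a single input cannot create large differences everywhere.

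\begin{lemma}\label{lem:response}
Let $\vc g:[0,\tau]\to\mathbb R^N$ be continuous with $\tn{\vc g}\le1$, and let $\vc z(s)=\int_s^\tau\Exp{-L(t-s)}\vc g(t)\,dt$. There is a continuous, nonnegative function $\vc q:[0,\tau]\to\mathbb R^N$ such that
\begin{enumerate}[(i)]
\item $(z_i(s)-z_j(s))^2\le2h_{i,j}\,(q_i(s)+q_j(s))$ for all $i$, $j$ and $s$,
\item $\sum_iq_i(s)\le1$ for all $s$, and
\item $\int_0^\tau\D(\sqrt{\vc q(s)})\,ds\le\ln\nu$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $f_k(t)=g_k(t)^2/\mu_k$ and
\[
\vc q(s)=\int_s^\tau\Exp{-L(t-s)}\vc f(t)\,dt.
\]

(i) With $p_{i,k}$ and $p_{j,k}$ evaluated at $t-s$, the difference $z_i(s)-z_j(s)$ equals
\[
\int_s^\tau\sum_k\sqrt{\mu_k}\big(\sqrt{p_{i,k}}-\sqrt{p_{j,k}}\big)\cdot\big(\sqrt{p_{i,k}}+\sqrt{p_{j,k}}\big)\frac{g_k}{\sqrt{\mu_k}}\,dt.
\]
Apply the Cauchy--Schwarz inequality and the bound $(\sqrt{p_{i,k}}+\sqrt{p_{j,k}})^2\le2(p_{i,k}+p_{j,k})$.

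(ii) Since $\mu_i\ge1$ and $\bmu^T\Exp{-Lt}=\bmu^T$, we have $\sum_iq_i(s)\le\bmu^T\vc q(s)=\int_s^\tau\|\vc g\|^2dt\le1$.

(iii) The reverse triangle inequality in $L^2[s,\tau]$, applied on each edge, gives
\[
\D\big(\sqrt{\vc q(s)}\big)\le\int_s^\tau\D\Big(\sqrt{\Exp{-L(t-s)}\vc f(t)}\Big)dt.
\]
Integrate over $s$, exchange the integrals, and use Lemma~\ref{lem:entropy} for each $t$. The result is at most $\ln\nu\int_0^\tau\bmu^T\vc f(t)\,dt\le\ln\nu$.
\end{IEEEproof}

\section{Sparse approximation of directed graphs}\label{sec:sparse}
Section~\ref{subsec:upper} contains the construction. Section~\ref{subsec:tight} shows that its size is optimal up to the logarithmic factor, and Section~\ref{subsec:none} treats graphs that are not strongly connected.

\subsection{Graphs of moderate imbalance can be sparsified}\label{subsec:upper}
Two further lemmas are needed. The first thins a single group of edges. Results of this kind are due to \cite{APPSV23}, and the argument by short cycles follows \cite{Chu18,STZ24}. We include a proof in order to cover arbitrary real weights.

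The proof uses two published results. The first is Foster's theorem \cite{Foster49}: in an undirected graph, the products of edge weight and classical effective resistance sum to at most the number of nodes. The second is \cite[Theorem 1.5]{Tropp12}: if $Z_k$ are $d\times d$ matrices with $\|\sum Z_kZ_k^T\|\le\rho$ and $\|\sum Z_k^TZ_k\|\le\rho$, and $\sigma_k$ are independent uniform signs, then
\begin{equation}\label{eqn:tropp}
\mathbb P\Big(\Big\|\sum_k\sigma_kZ_k\Big\|\ge t\Big)\le2d\,\Exp{-t^2/(2\rho)}.
\end{equation}

\begin{lemma}\label{lem:group}
Suppose that the edges of $\F$ touch $n\ge2$ nodes, and let $0<\delta\le1$. Then $W_\F$ has a $\delta$-approximation with $O(\delta^{-2}n\ln^6n)$ nonzero entries.
\end{lemma}

\begin{IEEEproof}
Form an undirected bipartite graph with a tail copy and a head copy of each of the $n$ nodes. For $(i,j)\in\F$, join the tail copy of $i$ to the head copy of $j$ with weight $w_{i,j}$. Let $M$ be its Laplacian and write $|\vc f|_M^2=\vc f^TM\vc f$. For an $n\times n$ matrix $\Delta$, let $\hat\Delta=\left[\begin{smallmatrix}0&\Delta\\0&0\end{smallmatrix}\right]$. Taking $\vc f=(\vc y,\vc y')$ and $\vc f'=(\vc z',\vc z)$, we see that \eqref{eqn:sv} is equivalent to
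\[
|\vc f^T\hat\Delta\vc f'|\le\delta|\vc f|_M|\vc f'|_M\quad\text{for all }\vc f,\vc f',
\]
with $\Delta=\tilde W_\F-W_\F$.

We first describe one round of thinning, for a bipartite graph with $m\ge16n$ edges. By Foster's theorem, at least $m/2$ edges have weight times resistance at most $4n/m$. Each such edge satisfies
\begin{equation}\label{eqn:light}
w_{i,j}(f_i-f_j)^2\le(4n/m)|\vc f|_M^2\quad\text{for all }\vc f.
\end{equation}
A graph with $2n$ nodes and more than $4n$ edges has a subgraph of minimum degree at least three. Breadth-first search in that subgraph finds a cycle of length at most $\lambda=2\log_2(2n)+2$. Removing cycles one at a time, we obtain at least $m/(4\lambda)$ edge-disjoint cycles of length at most $\lambda$, all of whose edges satisfy \eqref{eqn:light}.

For such a cycle $C$, let $M_C$ be the Laplacian of its edges, $w_C$ its smallest weight, and $o$ one of its nodes. The cycle is even. Let $\Delta_C$ alternate between $w_C$ and $-w_C$ around it and vanish elsewhere. The row and column sums of $\Delta_C$ are zero, so
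\[
\vc f^T\hat\Delta_C\vc f'=\sum_{(i,j)\in C}\pm w_C(f_i-f_o)(f'_j-f'_i).
\]
By the Cauchy--Schwarz inequality, $\sqrt{w_C}|f_i-f_o|\le\sqrt\lambda|\vc f|_{M_C}$ and $\sum_{(i,j)\in C}\sqrt{w_C}|f'_j-f'_i|\le\sqrt\lambda|\vc f'|_{M_C}$. Thus
\[
|\vc f^T\hat\Delta_C\vc f'|\le\lambda|\vc f|_{M_C}|\vc f'|_{M_C}.
\]
In particular, $\hat\Delta_C$ and its transpose annihilate the null space of $M$. We also have $M_C\preceq(4n\lambda/m)M$ by \eqref{eqn:light}, and $\sum_CM_C\preceq M$.

Put $Z_C=(M^\dagger)^{1/2}\hat\Delta_C(M^\dagger)^{1/2}$. For a unit vector $\vc a$ and $\vc f=(M^\dagger)^{1/2}\vc a$, these bounds give
\[
\sum_C\|Z_C^T\vc a\|^2\le\frac{4n\lambda^3}m\sum_C|\vc f|_{M_C}^2\le\frac{4n\lambda^3}m,
\]
and the same holds for $\sum_C\|Z_C\vc a\|^2$.

Add $\Delta=\sum_C\sigma_C\Delta_C$ to the weights, with independent uniform signs. The weights stay nonnegative. By \eqref{eqn:tropp}, with probability at least $3/4$,
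\[
|\vc f^T\hat\Delta\vc f'|\le\eta(m)|\vc f|_M|\vc f'|_M\quad\text{for all }\vc f,\vc f',
\]
where $\eta(m)=\sqrt{8n\lambda^3\ln(16n)/m}$. With probability at least $1/2$, at least half of the cycles lose an edge. We fix signs for which both events occur. This round removes at least $m/(8\lambda)$ edges, and the new Laplacian $M-\hat\Delta-\hat\Delta^T$ is at most $(1+2\eta(m))M$.

Repeat the round until at most $m_*$ edges remain. The edge counts fall geometrically, so the values of $\eta$ sum to at most $16\lambda\,\eta(m_*)$. This is at most $\delta/3$ for some $m_*=O(\delta^{-2}n\ln^6n)$ with $m_*\ge16n$. Every intermediate Laplacian is then at most $\Exp{2/3}<2$ times the original one. Adding the errors of all rounds gives \eqref{eqn:sv}.
\end{IEEEproof}

The second lemma concerns a decaying scalar function.

\begin{lemma}\label{lem:decay}
Let $0<\alpha\le\beta$, and let $V\ge0$ be continuously differentiable with $\alpha V\le-\dot V\le\beta V$ on $[0,\tau]$. Then
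\[
\int_0^\tau\sqrt{-\dot V}\,dt\le\Big(3+\sqrt{\ln(\beta/\alpha)}\Big)\Big(\int_0^\tau V\,dt\Big)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $S=\int_0^\tau V\,dt$. Integration by parts gives $\int_0^\tau t(-\dot V)\,dt\le S$ and
\[
\int_0^\tau t^2(-\dot V)\,dt\le2\int_0^\tau tV\,dt\le\frac2\alpha\int_0^\tau t(-\dot V)\,dt\le\frac{2S}\alpha.
\]
Split $[0,\tau]$ at $1/\beta$ and $1/\alpha$, allowing empty parts. Apply the Cauchy--Schwarz inequality on the three parts with weights $1$, $t$ and $t^2$. The contributions are at most $\sqrt S$, $\sqrt{S\ln(\beta/\alpha)}$ and $\sqrt{2S}$, respectively.
\end{IEEEproof}

We come to the main theorem.

\begin{theorem}\label{theo:main}
Let $\G$ be strongly connected and let $0<\varepsilon<1$. There is a strongly connected reweighted subgraph $\tilde\G$ with $O(\varepsilon^{-2}\nu\Lambda^{12})$ edges that has the following properties.
\begin{enumerate}[(i)]
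\item It has the same out-degrees and the same vector $\bmu$ as $\G$.
\item If both graphs are driven by the same noise in \eqref{eqn:sde}, then for every $\vc v\in\mathbb R^N$ and every $\tau>0$,
\[
\mathbb E\big[(\vc v^T\tilde{\vc x}(\tau)-\vc v^T\vc x(\tau))^2\big]\le\varepsilon^2\,\mathbb E\big[(\vc v^T\vc x(\tau))^2\big].
\]
\item $(1-\varepsilon)^2X\preceq\tilde X\preceq(1+\varepsilon)^2X$. In particular, for all nodes $i$ and $j$,
\[
(1-\varepsilon)^2r_{i,j}\le\tilde r_{i,j}\le(1+\varepsilon)^2r_{i,j}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Multiplying all weights by a constant only rescales time in \eqref{eqn:X} and \eqref{eqn:ito}. We therefore assume that the edge weights lie in $[1/U,1]$. Then every out-degree is at most $N$, and $w_{i,j}\ge1/U$ on every edge.

\emph{Step 1: grouping the edges.}
Theorem~\ref{theo:foster} gives $h_{i,j}\le U\nu\ln\nu$ on each edge. For a lower bound, note that $p_{i,i}(t)\ge\Exp{-Nt}$ and $p_{j,i}(t)\le1-\Exp{-Nt}$. Keeping only the term $k=i$ and the times $t\le1/(4N)$ in the definition gives $h_{i,j}\ge1/(25N)$.

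Define the \emph{load} of node $i$ as
\[
\omega_i=1+\sum_j(w_{i,j}+w_{j,i})h_{i,j}.
\]
By Theorem~\ref{theo:foster},
\begin{equation}\label{eqn:load}
\sum_i\omega_i\le N+2\nu\ln\nu\le4\nu\ln\nu.
\end{equation}
The \emph{owner} of an edge is the endpoint with the smaller load, or the tail if the loads are equal. Give each edge $(i,j)$ three labels:
\begin{itemize}
\item the power of two $h$ with $h/2<h_{i,j}\le h$,
\item the power of two $\omega\ge1$ for which the owner's load lies in $(\omega/2,\omega]$, and
\item whether the owner is the tail or the head.
\end{itemize}
Edges with the same labels form a \emph{group}. The number of groups is $J=O(\Lambda^2)$.

Consider a group $\F$ with labels $h$ and $\omega$. Both endpoints of each of its edges have load greater than $\omega/2$. By \eqref{eqn:load}, the group touches at most $8\nu\ln\nu/\omega$ nodes. The definition of the load also shows that, for every node $k$,
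\begin{equation}\label{eqn:own}
\sum_{(i,j)\in\F\text{ owned by }k}w_{i,j}\le\frac{2\omega}h.
\end{equation}

\emph{Step 2: the subgraph.}
Let $0<\delta\le1/4$, to be chosen below. For each group, take a $(\delta/\sqrt\omega)$-approximation $\tilde W_\F$ from Lemma~\ref{lem:group}. Its number of nonzero entries is
\[
O\Big(\frac\omega{\delta^2}\cdot\frac{\nu\ln\nu}\omega\cdot\Lambda^6\Big)=O(\delta^{-2}\nu\Lambda^7).
\]
Let $\tilde W=\sum_\F\tilde W_\F$ and $\tilde a_{i,j}=\tilde w_{i,j}/\mu_i$. This defines a reweighted subgraph $\tilde\G$ with $O(\delta^{-2}\nu\Lambda^9)$ edges.

The matrices $\tilde W$ and $W$ have the same row and column sums. Hence the out-degrees are unchanged, $\bmu^T\tilde L=\vc0^T$, and
\begin{equation}\label{eqn:D}
|\tilde\D(\vc f)-\D(\vc f)|=2|\vc f^T(\tilde W-W)\vc f|\le\tfrac12\D(\vc f)
\end{equation}
by \eqref{eqn:sv}. Thus $\tilde\G$ is connected when directions are ignored. Since the flow $\tilde W$ is conserved at every node, $\tilde\G$ is strongly connected. This proves (i).

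\emph{Step 3: an identity for the error.}
Fix $\vc v$ and $\tau$. By \eqref{eqn:ito}, claim (ii) says that $\tn{\tilde{\vc u}-\vc u}\le\varepsilon\tn{\vc u}$. We may assume that the left side is nonzero. Let $\vc g=(\tilde{\vc u}-\vc u)/\tn{\tilde{\vc u}-\vc u}$, and take $\vc z$ and $\vc q$ from Lemma~\ref{lem:response}, applied to $\G$. Then $\dot{\vc z}=L\vc z-\vc g$, so
\[
\frac d{dt}(\tilde{\vc u}^T\vc z)=\tilde{\vc u}^T(L-\tilde L)\vc z-\tilde{\vc u}^T\vc g.
\]
We have $\vc z(\tau)=\vc0$, $\vc v^T\vc z(0)=\int_0^\tau\vc u^T\vc g\,dt$ and $L-\tilde L=\tilde A-A$. Integrating, and writing $y_i=\tilde u_i/\mu_i$, we obtain
\begin{equation}\label{eqn:error}
\tn{\tilde{\vc u}-\vc u}=\int_0^\tau\vc y^T(\tilde W-W)\vc z\,dt.
\end{equation}

\emph{Step 4: the contribution of one group.}
We claim that at every time, every group satisfies
\begin{equation}\label{eqn:claim}
\mathcal A_\F(\vc y)\mathcal B_\F(\vc z)\le\omega\big(32\,\D_\F(\vc y)+8\|\vc y\|^2\D_\F(\sqrt{\vc q})\big).
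\end{equation}

Suppose first that the edges of $\F$ are owned by their heads. For each tail $i$, let $j(i)$ minimize $q_j$ over the edges $(i,j)\in\F$, and set $z'_i=z_{j(i)}$. For $(i,j)\in\F$, the triangle inequality through $i$ gives $h_{j(i),j}\le4h$. Lemma~\ref{lem:response}(i) then gives $(z'_i-z_j)^2\le16hq_j$. By \eqref{eqn:own} and Lemma~\ref{lem:response}(ii),
\[
\mathcal B_\F(\vc z)\le16h\sum_{(i,j)\in\F}w_{i,j}q_j\le32\omega.
\]
Since $\mathcal A_\F\le\D_\F$, the claim follows in this case.

Suppose next that the edges are owned by their tails. Take $\vc z'=\vc z$ and use $q_j\le2q_i+2(\sqrt{q_i}-\sqrt{q_j})^2$. Lemma~\ref{lem:response} and \eqref{eqn:own} give
\[
\mathcal B_\F(\vc z)\le2h\sum_{(i,j)\in\F}w_{i,j}(q_i+q_j)\le12\omega+4h\,\D_\F(\sqrt{\vc q}).
\]
Taking $\vc y'=\vc0$ and using \eqref{eqn:own} gives $\mathcal A_\F(\vc y)\le(2\omega/h)\|\vc y\|^2$. We multiply the term $4h\,\D_\F(\sqrt{\vc q})$ by this bound, and the term $12\omega$ by the bound $\mathcal A_\F\le\D_\F$. This proves \eqref{eqn:claim}.

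The factor $\omega$ in \eqref{eqn:claim} cancels against the tolerance $\delta/\sqrt\omega$ in \eqref{eqn:sv}. Summing over the groups with the Cauchy--Schwarz inequality, and then using \eqref{eqn:D}, we find
\begin{align}
|\vc y^T(\tilde W-W)\vc z|&\le\delta\sqrt J\,\big(32\,\D(\vc y)+8\|\vc y\|^2\D(\sqrt{\vc q})\big)^{1/2}\nonumber\\
&\le\delta\sqrt J\,\Big(8\sqrt{\tilde\D(\vc y)}+3\|\vc y\|\sqrt{\D(\sqrt{\vc q})}\Big).\label{eqn:sum}
\end{align}

\emph{Step 5: integration in time.}
Since $\|\vc y\|\le\|\tilde{\vc u}\|$, Lemma~\ref{lem:response}(iii) gives
\begin{equation}\label{eqn:second}
\int_0^\tau\|\vc y\|\sqrt{\D(\sqrt{\vc q})}\,dt\le\sqrt{\ln\nu}\;\tn{\tilde{\vc u}}.
\end{equation}

For the other term, the mean $\bar y=\bmu^T\vc y/\bmu^T\vc1$ is constant in time, because $\bmu^T\vc y=\vc1^T\tilde{\vc u}=\vc1^T\vc v$. Let $V=\sum_i\mu_i(y_i-\bar y)^2$, so that $V\le\sum_i\mu_iy_i^2\le\|\tilde{\vc u}\|^2$. Using \eqref{eqn:bal} for $\tilde W$,
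\[
-\dot V=2\sum_{i,j}\tilde w_{i,j}\,y_i(y_i-y_j)=\tilde\D(\vc y).
\]
The $i$th row and column sums of $\tilde W$ are at most $N\mu_i$, so $\tilde\D(\vc y)\le4NV$. Any two nodes are joined in $\G$ by a path of fewer than $N$ edges, so $(y_i-y_j)^2\le NU\D(\vc y)$ for all $i$ and $j$. Together with \eqref{eqn:D}, this gives $V\le2\nu NU\,\tilde\D(\vc y)$. Lemma~\ref{lem:decay} therefore applies with $\beta/\alpha=8\nu N^2U$, and
\begin{equation}\label{eqn:first}
\int_0^\tau\sqrt{\tilde\D(\vc y)}\,dt=O(\sqrt\Lambda)\,\tn{\tilde{\vc u}}.
\end{equation}

Combining \eqref{eqn:error} and \eqref{eqn:sum}--\eqref{eqn:first}, we obtain
\[
\tn{\tilde{\vc u}-\vc u}\le C_0\,\delta\Lambda^{3/2}\,\tn{\tilde{\vc u}}
\]
for an absolute constant $C_0\ge2$. Choose $\delta=\varepsilon/(2C_0\Lambda^{3/2})$, which does not depend on $\vc v$ or $\tau$. Then
\[
\tn{\tilde{\vc u}-\vc u}\le\tfrac\varepsilon2\tn{\vc u}+\tfrac\varepsilon2\tn{\tilde{\vc u}-\vc u},
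\]
and (ii) follows. The number of edges is $O(\varepsilon^{-2}\nu\Lambda^{12})$.

Finally, (ii) places $\tn{\tilde{\vc u}}$ between $(1-\varepsilon)\tn{\vc u}$ and $(1+\varepsilon)\tn{\vc u}$. Taking $\vc v\perp\vc1$, letting $\tau\to\infty$ and using \eqref{eqn:X} proves (iii).
\end{IEEEproof}

\begin{corollary}
Let $0<\varepsilon<1$. Every connected, balanced graph has a connected, balanced reweighted subgraph with $O(\varepsilon^{-2}N\ln^{12}(NU))$ edges in which each of the following changes by a factor between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$: every effective resistance, the Kirchhoff index $\sum_{i<j}r_{i,j}$, and the steady-state variance of every node about the network average.
\end{corollary}

\begin{IEEEproof}
Here $\bmu=\vc1$ and $\nu=N$. Each quantity is a sum of terms $\vc v^TX\vc v$, so Theorem~\ref{theo:main}(iii) applies.
\end{IEEEproof}

\subsection{The number of edges is optimal up to logarithms}\label{subsec:tight}
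The graphs of Lemma~\ref{lem:paths} show that both $\nu$ and $\varepsilon^{-2}$ are needed in Theorem~\ref{theo:main}. The case $\kappa=1$ below is balanced.

\begin{theorem}\label{theo:tight}
Let $0<\varepsilon<1$, and let $\kappa\ge1$ and $c\ge\kappa^2/\varepsilon^2$ be integers. There is a strongly connected graph with $N=2c\kappa^2+1$ nodes, $U\le N$ and $\kappa^2N/3\le\nu\le\kappa^2N$ for which the following hold. Every reweighted subgraph with properties (i) and (ii) of Theorem~\ref{theo:main} has at least $\nu/(30\varepsilon^2)$ edges. Every reweighted subgraph with properties (i) and (iii) has at least $\nu/(84\varepsilon)$ edges.
\end{theorem}

\begin{IEEEproof}
Take $\G=\G(\frac1c\vc1\vc1^T,\kappa^2,\kappa)$ with $n=c\kappa^2$ sources, so that $\Gamma\ge1/9$ and $U=c\kappa$. The vector $\bmu$ equals $1$ at the sources and the hub, and $\kappa$ at the $n$ path nodes. Thus $\nu=n+1+n\kappa^2\le3n\kappa^2$, and the stated bounds on $\nu$ hold.

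Let $\tilde\G$ have property (i). The out-degrees fix the weights along the paths, and conservation of flow at the sources fixes the weights leaving the hub. Hence $\tilde\G=\G(B,\kappa^2,\kappa)$, where $B$ has unit row sums and column sums $n/c$.

Suppose that $B$ has $m$ nonzero entries. They sum to $n$, so the Frobenius norm satisfies $\|B\|_F^2\ge n^2/m$. The matrix $B-\frac1c\vc1\vc1^T$ has $c$ columns, each orthogonal to $\vc1$, and its squared Frobenius norm is $\|B\|_F^2-n/c$. There is therefore a unit vector $\vc v\perp\vc1$ with
\[
\|B^T\vc v\|^2\ge\frac1c\Big(\frac{n^2}m-\frac nc\Big)\ge\frac{n\kappa^2}m-\varepsilon^2.
\]

By Lemma~\ref{lem:paths}, property (ii) with $\tau\to\infty$ forces $\|B^T\vc v\|^2\le9\varepsilon^2$, and so $m\ge n\kappa^2/(10\varepsilon^2)$. Property (iii) forces $\|B^T\vc v\|^2\le27\varepsilon$, and so $m\ge n\kappa^2/(28\varepsilon)$. Both claims follow from $n\kappa^2\ge\nu/3$.
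\end{IEEEproof}

\subsection{Connected graphs need not have sparse approximations}\label{subsec:none}
Effective resistance is defined on every connected graph. In that generality sparsification fails, even if we ask only for the pairwise resistances and allow any reweighting.

\begin{theorem}\label{theo:none}
For every $n\ge1$ there is a connected graph with $N=4n+1$ nodes and unit weights that has the following property. If $\gamma\ge1$ and a connected reweighted subgraph satisfies $r_{i,j}/\gamma\le\tilde r_{i,j}\le\gamma r_{i,j}$ for all $i$ and $j$, then it has at least $N^2/(100\gamma^2)$ edges.
\end{theorem}

\begin{IEEEproof}
The graph has a root $o$ and two halves, each with $n$ sources and $n$ relays. Each source has an edge to every relay in its half, and each relay has an edge to $o$. We will use the elementary identity
\begin{equation}\label{eqn:conv}
\int_0^\infty\Big(\int_0^t\Exp{-\alpha s}\Exp{-\beta(t-s)}ds\Big)^2dt=\frac1{2\alpha\beta(\alpha+\beta)},
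\end{equation}
valid for $\alpha,\beta>0$.

Let $i$ and $i'$ be sources in different halves. By symmetry $p_{i,o}=p_{i',o}$, so \eqref{eqn:X} and \eqref{eqn:conv} give
\[
r_{i,i'}=\frac2n+\frac2{n+1}\le\frac4n.
\]

In a connected subgraph, every node other than $o$ keeps an outgoing edge. For a relay $j$, equation \eqref{eqn:X} gives $r_{j,o}=2$ and $\tilde r_{j,o}=2/\tilde a_{j,o}$. Hence $\tilde a_{j,o}\le\gamma$.

Suppose that source $i$ keeps $d$ edges, of total weight $\alpha$. Let $\psi(t)$ be the sum of $\tilde p_{i,j}(t)$ over their heads. Then $\psi(0)=0$ and $\dot\psi\ge\alpha\Exp{-\alpha t}-\gamma\psi$. Neither $i$ nor these heads can be reached from $i'$. Therefore, by \eqref{eqn:X} and \eqref{eqn:conv},
\[
\frac{4\gamma}n\ge\tilde r_{i,i'}\ge2\int_0^\infty\!\Big(\Exp{-2\alpha t}+\frac{\psi^2}d\Big)dt\ge\frac1\alpha+\frac\alpha{d\gamma(\alpha+\gamma)}.
\]

If $n\ge4\gamma^2$, the first term on the right shows that $\alpha\ge\gamma$. The second then shows that $d\ge n/(8\gamma^2)$. If $n<4\gamma^2$, the same bound follows from $d\ge1$. Summing over the $2n$ sources and using $N\le5n$ completes the proof.
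\end{IEEEproof}

\section{Conclusions}\label{sec:conc}
A connected, balanced network with polynomially bounded weight ratio needs only a nearly linear number of its links to reproduce its response to noise to any fixed relative accuracy. The same links reproduce all of its effective resistances. This holds even though a small change to four weights can alter a resistance by a large factor. The two facts are reconciled by Theorem~\ref{theo:foster}, which shows that few nodes can demand high accuracy. For strongly connected graphs, the worst-case cost of imbalance is given by $\nu$ up to logarithmic factors. For graphs that are merely connected, a constant fraction of all possible edges may be indispensable.

Several questions remain. We have not optimized the power of the logarithm, and we do not know whether the dependence on $U$ can be removed. Theorem~\ref{theo:tight} concerns the whole response or the whole matrix $X$, so fewer edges may suffice in strongly connected graphs when only the pairwise resistances are required. Finally, our construction uses the Hellinger resistances of all edges. A fast or distributed method of estimating them would make it practical for large networks.

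\end{document}
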